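\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1}\ \ }{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\lE}{\mathsf{E}}
\newcommand{\lS}{\mathsf{S}}
\newcommand{\lX}{\mathsf{X}}
\newcommand{\lU}{\mathsf{U}}
\newcommand{\lV}{\mathsf{V}}

\begin{document}

\noindent{\large\textbf{COMPUTING THE JOINT RANGE OF ANY NUMBER\\ OF R\'{E}NYI ENTROPIES}}

\vspace*{10mm}

{\small Let an interval be prescribed for each of $m$ R\'{e}nyi entropies of a distribution on $n$ points, the orders being rational numbers in $[1/M,M]$ or $\infty$. A deterministic algorithm is given that decides, up to a tolerance $\varepsilon$, whether such a distribution exists, and computes the tight bounds on one further entropy to the same tolerance. Its running time is polynomial in $m$, $\log n$, $\log(1/\varepsilon)$, $M$ and the bit length of the data, although the joint range is not convex and its boundary may have exponentially many pieces. The proof rests on a pivoting rule for lattice paths, which total positivity forces to be monotone. For Hayashi's conditional R\'{e}nyi entropies, where the range of the power sums is replaced by its convex hull, the same decision problem is NP-hard.}

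\smallskip

\noindent{\small R\'{e}nyi entropies, information diagram, power sums, total positivity, polynomial time.}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{INTRODUCTION}

For a probability vector $P=(p_1,\dots,p_n)$ and a positive number $\alpha\neq1$, the R\'{e}nyi entropy of order $\alpha$ is
\[
H_\alpha(P)=\frac{1}{1-\alpha}\log\sum_{j=1}^n p_j^\alpha ,
\]
where the logarithm is natural. Its limits at $1$ and $\infty$ are the Shannon entropy $H_1(P)=-\sum p_j\log p_j$ and the min-entropy $H_\infty(P)=-\log\max p_j$. Often some of these entropies can be measured while another one is wanted. The standard example is a quantum state, for which the entropies of integer order $2,3,\dots$ of the spectrum are accessible and $H_1$ is not \cite{Zyczkowski}. What can be concluded from such data is determined by the joint range, i.e.\ the image of
\[
P\mapsto\bigl(H_{\alpha_1}(P),\dots,H_{\alpha_m}(P)\bigr).
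\]

For two orders the range is well understood \cite{HT,BerrySanders,SakaiIwata}. Harremo\"{e}s \cite{Harremoes} parametrized its boundary for three orders by mixtures of uniform distributions. He pointed out that the tight bounds are not given by explicit formulas, and that his construction extends in principle to more orders. In the language of power sums, the boundary for any number of exponents goes back to Ursell \cite{Ursell}; see also \cite{Arnold,Kostov}. For the orders $2,\dots,m+1$ it has the combinatorial type of a cyclic polytope with $n$ vertices \cite{ABDR}, so for fixed $m$ it consists of the order of $n^{\lfloor m/2\rfloor}$ curved pieces.

These descriptions do not tell which piece is relevant for given data, or how to solve the nonlinear equations on that piece. For consecutive integer orders, the degree principle \cite{Timofte,Riener} reduces the question to $n^{O(m)}$ polynomial systems in $O(m)$ unknowns. Lien and Schabert \cite{LienSchabert} have shortened this list and bounded how far it can be shortened. Yu, Imai and G\"{u}hne \cite{YIG} need the same range for optimal entanglement tests. They describe a general procedure and implement it for up to five power sums. Convex relaxations by Hankel matrices are easy to compute, but they are not tight even for the orders $2$ and $3$. In applications $n$ is exponential in the size of the system and the data come with error bars. We know of no earlier method that is polynomial in $m$ and $\log n$, even for exact data.

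Here we give such a method. The input consists of $n$, different orders $\alpha_1,\dots,\alpha_m$, a tolerance $\varepsilon\in(0,1)$ and constraints
\begin{equation}
a_i\le H_{\alpha_i}(P)\le b_i,\qquad i=1,\dots,m. \label{box}
\end{equation}
Here $a_i\le b_i$, and equality is allowed. All finite numbers are rational and are written in binary. We say that a constraint holds \emph{up to $\varepsilon$} if it holds after the interval has been widened by $\varepsilon$ at both ends. Throughout, $M\ge2$ is an integer, and \emph{polynomial time} means a number of bit operations that is polynomial in $M$ and the length of the input. Vectors are returned as lists of values with multiplicities.

\begin{theorem}\label{main}
Assume that all orders belong to $[1/M,M]\cup\{\infty\}$. There is a deterministic polynomial time algorithm that either states correctly that no distribution on $n$ points satisfies \eqref{box}, or returns a distribution on $n$ points that satisfies \eqref{box} up to $\varepsilon$ and has at most $2m+3$ different non-zero point probabilities.
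\end{theorem}

A tolerance of this kind is the usual way of posing membership problems for sets with curved boundary \cite{GLS}. Section \ref{bounds} derives the tight bounds on a further entropy and treats alphabets of unrestricted size. In Section \ref{conditional} we show that the problem becomes NP-hard for conditional entropies, where one deals with a convex hull. Thus the non-convex set is the tractable one.

The proof of Theorem \ref{main} has three ingredients. The first is an optimality certificate obtained by counting sign changes, in the tradition of \cite{Ursell} and of the Markov--Krein theory \cite{KarlinStudden}. The second, which is the main new idea, is a pivoting rule that finds the certificate in a number of steps polynomial in the size of a grid. Pivoting paths on cyclic polytopes can be exponentially long \cite{Morris}, but under our rule all the combinatorial data move in one direction. The third is Clarkson's iterative reweighting \cite{Clarkson}, which reduces an exponentially large grid to a short sequence of small ones.

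\section{REDUCTION TO A TOTALLY POSITIVE MATRIX}\label{reduction}

A vector $x\in[0,1]^n$ can be described by its counting function $N(t)=\#\{j:x_j\ge t\}$, and
\[
\sum_j x_j^\beta=\int_0^1\beta t^{\beta-1}N(t)\,dt .
\]
Power sums are therefore linear in $N$. The difficulty is that $N$ must be monotone and integer valued. We use the following discrete version of a counting function.

Let \emph{levels} $n=\ell_0>\ell_1>\dots>\ell_L=0$ be given. A vector $y\in[0,n]^K$ is a \emph{profile} if for every $g<K$ there is a level $\ell$ with $y_g\ge\ell\ge y_{g+1}$. A profile is non-increasing, and it has at most one entry strictly between any two consecutive levels. We write $y\succeq y'$ if $y=y'$ or the last non-zero entry of $y-y'$ is positive. A matrix is called \emph{totally positive} if all its minors are strictly positive. The next theorem involves no tolerance. It is proved in Sections \ref{paths}--\ref{large}.

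\begin{theorem}\label{discrete}
Let $A$ be a totally positive $(m+1)\times G$ matrix, $G\ge2$, given by an oracle for the partial sums $\sum_{h\le g}A_{ih}$. Assume that these sums and the numbers $a_i\le b_i$ are rationals of at most $\lambda$ bits. Let the levels be $n,n-1,\dots,0$. In time polynomial in $m$, $\lambda$, $\log n$ and $\log G$ one can decide whether some profile $y\in[0,n]^G$ satisfies
\[
a_i\le(Ay)_i\le b_i,\qquad i=1,\dots,m,
\]
and if so find the largest such profile in the order $\succeq$. This profile consists of at most $2m+1$ constant pieces.
\end{theorem}

To apply it we have to round irrational matrix entries without losing total positivity. For this we need a quantitative form of the positivity of the generalized Vandermonde determinant, on which \cite{Harremoes} is based.

\begin{lemma}\label{vandermonde}
If $0<t_1<\dots<t_k\le1$ and $0<\beta_1<\dots<\beta_k$, then
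\[
\det\bigl(t_j^{\beta_i}\bigr)\ge t_1^{k\beta_k}\prod_{i<j}\frac{(\beta_j-\beta_i)(t_j-t_i)}{j-i}.
\]
\end{lemma}

\begin{proof}
The formula of Harish-Chandra, Itzykson and Zuber \cite{HC,IZ} states that
\[
\det\bigl(e^{\beta_iu_j}\bigr)=\prod_{i<j}\frac{(\beta_j-\beta_i)(u_j-u_i)}{j-i}\int\exp\Bigl(\sum_{i,j}\beta_iu_j|U_{ij}|^2\Bigr)dU,
\]
where $dU$ is the Haar probability measure on the unitary $k\times k$ matrices. Take $u_j=\log t_j$. The exponent is at least $k\beta_k\log t_1$, and $u_j-u_i\ge t_j-t_i$ for $i<j$.
\end{proof}

\begin{theorem}\label{powersums}
Let $n$, exponents $1/M\le\beta_1<\dots<\beta_m\le M$, numbers $a_i\le b_i$ for $0\le i\le m$ with $b_0>0$, and $\varepsilon$ be given. Consider the constraints
\begin{equation}
a_0\le\max_jx_j\le b_0,\qquad a_i\le\sum_{j=1}^nx_j^{\beta_i}\le b_i\quad(i=1,\dots,m). \label{psbox}
\end{equation}
There is a deterministic polynomial time algorithm that either states correctly that no $x\in[0,b_0]^n$ satisfies \eqref{psbox}, or returns a rational $x\in[0,b_0]^n$ that satisfies \eqref{psbox} up to $\varepsilon$ and has at most $2m+1$ different non-zero entries.
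\end{theorem}

\begin{proof}
Powers, exponentials and logarithms can be evaluated to polynomially many bits in polynomial time \cite{Brent}. After dividing $x$ by $b_0$, rounding the rescaled intervals outwards and decreasing $\varepsilon$ accordingly, we may assume that $b_0=1$. Put
\[
r=m+1,\qquad\beta_r=\beta_m+1,\qquad G=\lceil4nM/\varepsilon\rceil^M,\qquad\omega=MG^{-1/M}.
\]
Then $n\omega\le\varepsilon/4$. For $i\le m$, the function $t^{\beta_i}$ varies by at most $\omega$ on any subinterval of $[0,1]$ of length $1/G$.

Consider the $r\times G$ matrix with entries
\[
A^0_{ig}=\int_{(g-1)/G}^{g/G}\beta_it^{\beta_i-1}\,dt .
\]
Let $\delta\le1$ be the smallest of the numbers $\beta_1$ and $\beta_{i+1}-\beta_i$. A $k\times k$ minor of $A^0$ is the integral of a non-negative determinant $\det(\beta_it_j^{\beta_i-1})$ over a product of $k$ intervals. Restrict each $t_j$ to the upper half of its interval. Then the $t_j$ and their mutual distances are at least $1/(2G)$, and Lemma \ref{vandermonde} shows that the minor is at least
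\[
\mu=\Bigl(\frac{\delta}{2Gr}\Bigr)^{r^2}(2G)^{-r(M+1)}.
\]
Let $\eta=\min\{\varepsilon/(12n),\ \mu/(2^{r+1}r\cdot r!)\}$. Let $f_i(g)$ be a rational number within $\eta$ of $(g/G)^{\beta_i}$, computed by a fixed deterministic procedure, with $f_i(0)=0$. Put $A_{ig}=f_i(g)-f_i(g-1)$. The entries of $A$ and $A^0$ differ by at most $2\eta$ and are bounded by $2$, so corresponding minors differ by at most $r!\,r\,2^r\eta\le\mu/2$. Hence $A$ is totally positive. Both $\log G$ and $\log(1/\eta)$ are polynomially bounded. We apply Theorem \ref{discrete} to $A$ and the intervals $[a_i-\varepsilon/2,\,b_i+\varepsilon/2]$.

If $x'$ satisfies \eqref{psbox}, then $y'_g=\#\{j:x'_j\ge g/G\}$ is a profile, and $(Ay')_i=\sum_jf_i(\lfloor Gx'_j\rfloor)$ is within $n(\omega+\eta)\le\varepsilon/2$ of the power sum of $x'$. So if no profile is found, \eqref{psbox} has no solution.

Otherwise let $y$ be the profile that is returned, and put $x_j=\#\{g:y_g\ge j\}/G$. This vector has at most $2m+1$ different non-zero entries. We have $(A\lfloor y\rfloor)_i=\sum_jf_i(Gx_j)$, and $y$ has at most $n$ non-integer entries. Therefore, for $i\le m$,
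\[
\Bigl|(Ay)_i-\sum_jx_j^{\beta_i}\Bigr|\le n(\omega+2\eta)+n\eta\le\varepsilon/2 ,
\]
and $x$ satisfies the constraints on the power sums up to $\varepsilon$.

It remains to consider the maximum. Let $x'$ and $y'$ be as above, and assume that $g=\lfloor G\max x'_j\rfloor$ is positive. Then $y'_g\ge1$ and $y'$ vanishes after $g$. If $y$ has a positive entry after $g$, then $y_g\ge1$ because $y$ is a profile. If it has none, then $y_g\ge y'_g\ge1$ because $y\succeq y'$. Thus $\max x_j\ge\max x'_j-1/G$, and this is also true when $g=0$. Consequently \eqref{psbox} has no solution if $\max x_j<a_0-1/G$. In the opposite case we return $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first remove the order $1$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $p\log^2p\le1$ for $0<p\le1$ we get $\sum p_j^{1+\rho}\le1-\rho H_1(P)+n\rho^2/2$ for $\rho>0$. Hence
\[
H_1(P)-n\rho/2\le H_{1+\rho}(P)\le H_1(P).
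\]
Choose a positive rational $\rho\le\varepsilon/(2n)$ of polynomial length such that $1+\rho$ is not among the orders. It suffices to replace the order $1$ by $1+\rho$, widen its interval by $\varepsilon/4$, and solve the new problem with tolerance $\varepsilon/2$.

So assume that no order equals $1$. Put $\Lambda=\lceil\log_2n\rceil$ and intersect all intervals with $[0,\Lambda]$. If one of them becomes empty, there is no solution. If $\infty$ is not among the orders, give it the interval $[0,\Lambda]$. Now \eqref{box} and the normalization $\sum p_j=1$ prescribe intervals for $\max p_j$ and for at most $m+1$ power sums. All their end points lie between $c=3^{-M\Lambda}$ and $1/c$. Let $\kappa$ be the smallest of the numbers $1$ and $|1-\alpha_i|$, and put $\delta=\kappa\varepsilon/(4(M+1))$. Round the intervals outwards by at most $c\delta$ and apply Theorem \ref{powersums} with tolerance $c\delta$.

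A negative answer implies that \eqref{box} has no solution. If a vector $x$ is returned, the logarithm of each constrained quantity is within $4\delta$ of its prescribed range. For $P=x/\sum x_j$ we have
\[
H_\alpha(P)=\frac{\log\sum x_j^\alpha-\alpha\log\sum x_j}{1-\alpha}.
\]
So the constraints of finite order hold up to $4\delta(M+1)/\kappa=\varepsilon$. The constraint of order $\infty$ holds up to $8\delta\le\varepsilon$.
\end{proof}

\section{ALTERNATING PATHS}\label{paths}

In this section and the next, $A$ is a totally positive $r\times K$ matrix and the levels $\ell_0>\dots>\ell_L$ are arbitrary. Each row $i$ has an interval $[a_i,b_i]$, and $y$ \emph{satisfies row $i$} if $(Ay)_i$ belongs to it. Row $i$ is \emph{tight with sign $+$} if $(Ay)_i=a_i$, and \emph{tight with sign $-$} if $(Ay)_i=b_i$.

We draw a profile as a bar chart in a rectangle with $K$ \emph{columns}. The levels divide the rectangle into $L$ horizontal \emph{bands}, numbered from the top. A column and a band meet in a \emph{cell}. Consider paths from the upper left to the lower right corner with three kinds of steps:
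\begin{itemize}
\item $\lE$ crosses one column at the current level;
\item $\lS$ descends to the next level;
\item $\lX$ does both, crossing a cell diagonally.
\end{itemize}
We identify a path with its word, and the cells of a word are those crossed by its letters $\lX$. A vector $y$ \emph{fits} the word if $y_g$ equals the current level whenever column $g$ is crossed by $\lE$, and lies weakly between the two levels of the cell whenever it is crossed by $\lX$. Such a vector is a profile. For instance, with levels $2,1,0$ the vectors that fit $\lX\lE\lX$ are $(y_1,1,y_3)$ with $2\ge y_1\ge1\ge y_3\ge0$.

If $y$ fits a word, it still fits after a pair $\lE\lS$ or $\lS\lE$ has been replaced by $\lX$. Conversely, $\lX$ can be replaced by $\lE\lS$ if $y$ is at the top of the cell, and by $\lS\lE$ if $y$ is at the bottom.

We write a word with $q$ cells as
\[
W_q\,\lX_q\,W_{q-1}\cdots W_1\,\lX_1\,W_0 ,
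\]
where the \emph{blocks} $W_j$ contain no $\lX$. Note that the numbering is from the right. The word is \emph{alternating of sign} $\sigma=\pm1$ if
\[
W_j\text{ has the form }\begin{cases}\lS^e\lE^f&\text{when }\sigma(-1)^j=+1,\\ \lE^e\lS^f&\text{when }\sigma(-1)^j=-1,\end{cases}
\]
with exponents $e,f\ge0$ that depend on $j$. A block is \emph{mixed} if it contains both letters. A block that is not mixed has both of the above forms.

\begin{lemma}\label{signs}
Let $y$ fit an alternating word of sign $\sigma$ with $q$ cells, and let $y'$ be any profile. Then the columns can be divided, from left to right, into possibly empty intervals $J_q,\dots,J_0$ such that $\sigma(-1)^j(y'_g-y_g)\ge0$ for $g\in J_j$.
\end{lemma}

\begin{proof}
Call $\lX_j$ flat if $\sigma(-1)^j=+1$ and steep otherwise. The steep cells cut the word into stretches.

A stretch that contains a flat cell is $W_j\lX_jW_{j-1}=\lS^e\lE^f\lX\lE^s\lS^t$. On its columns $y$ stays weakly between the consecutive levels $\ell<\ell'$ that bound the cell. Suppose that $g<h$ are two of these columns with $y'_g<y_g$ and $y'_h>y_h$. Then $\ell<y'_h\le y'_g<\ell'$, which is impossible for a profile. So these columns can be divided into an initial part $J_j$ where $y'\ge y$ and a final part $J_{j-1}$ where $y'\le y$.

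A stretch without a flat cell is either the first block with $\sigma(-1)^q=-1$, where $y=n$, or the last block with $\sigma=+1$, where $y=0$. In both cases $y'-y$ has the required sign. Finally, the column of a steep cell lies between two intervals with opposite signs, and we add it to one whose sign it shares.
\end{proof}

Roughly speaking, a steep cell stands for a point probability that may be repeated and a flat cell for one that occurs once. This is the pattern of the boundary distributions in \cite{Ursell,Harremoes}.

A \emph{certificate of sign $\sigma$} for $y$ consists of an alternating word of sign $\sigma$ that $y$ fits, with $q\ge0$ cells, and of $q$ rows $i_1>\dots>i_q$ such that row $i_j$ is tight with sign $\sigma(-1)^{j-1}$. It lies \emph{before $k$} if all its rows are smaller than $k$.

\begin{lemma}\label{certificate}
Assume that $y$ has a certificate of sign $\sigma$ before $k$, where $k\le r$. Let $y'\ne y$ be a profile that satisfies the rows of the certificate. Then the last non-zero entry of $y'-y$ has sign $\sigma$, and $\sigma\,(Ay'-Ay)_k>0$.
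\end{lemma}

\begin{proof}
Put $d=y'-y$ and $z=Ad$. Group the non-zero entries of $d$ into $p$ maximal runs of constant sign, and let $\tau$ be the sign of the last run. By Lemma \ref{signs} we have $p\le q+1$, and $\tau=\sigma$ if $p=q+1$.

Form a matrix $B$ with one column for each run, namely the sum over the run of $|d_g|$ times column $g$ of $A$. By multilinearity $B$ is totally positive, and $B$ maps the vector of signs of the runs to $z$. For any rows $k_1>\dots>k_p$, Cramer's rule therefore gives
\begin{equation}
\tau=\sum_{j=1}^pc_j(-1)^{j-1}z_{k_j}\qquad\text{with all }c_j>0. \label{cramer}
\end{equation}
Since $y'$ satisfies the tight rows, $\sigma(-1)^{j-1}z_{i_j}\ge0$ for all $j$. If $p\le q$, then \eqref{cramer} for the rows $i_1,\dots,i_p$ gives $\sigma\tau\ge0$. Hence $\tau=\sigma$ in all cases. Now \eqref{cramer} for the rows $k,i_1,\dots,i_{p-1}$ gives $1=\sigma\tau\le c_1\sigma z_k$.
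\end{proof}

We call $y$ \emph{terminal at row $k$} if it satisfies the rows $1,\dots,k-1$ and one of the following holds:
\begin{itemize}
\item $(Ay)_k>b_k$, and $y$ has a certificate of sign $+$ before $k$;
\item $(Ay)_k<a_k$, and $y$ has a certificate of sign $-$ before $k$.
\end{itemize}

\begin{lemma}\label{unique}
If some profile is terminal at row $k$, then no profile satisfies the rows $1,\dots,k$. There is at most one terminal profile.
\end{lemma}

\begin{proof}
Let $y$ be terminal at row $k$. By Lemma \ref{certificate}, any other profile $y'$ that satisfies the rows $1,\dots,k-1$ violates row $k$ on the same side as $y$, and by a strictly larger amount. This proves the first claim. If $y'\ne y$ is terminal at a row $k'\ge k$, it follows that $k'=k$. Interchanging $y$ and $y'$ then gives a contradiction.
\end{proof}

\section{JOINT RANGE ON A SMALL GRID}\label{small}

There are $\binom Kq\binom Lq$ alternating words of a given sign with $q$ cells. We now show that only polynomially many of them need to be visited.

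\begin{theorem}\label{pivot}
In $O(r^2(r+KL))$ pivoting steps one can find a profile that is terminal, together with its certificate, or a profile that satisfies all rows. For rational data the number of bit operations is polynomial in $r$, $K$, $L$ and the length of the data.
\end{theorem}

\begin{proof}
We shall \emph{split} a mixed block $\lU^e\lV^f$, where $\{\lU,\lV\}=\{\lE,\lS\}$, by replacing it with $\lU^{e-1}\lX\lV^{f-1}$. A profile that fits the old word fits the new one, and neither of the two new blocks is mixed.

The algorithm has stages $k=1,\dots,r$. Stage $k$ starts from a profile $y$ that satisfies the rows $1,\dots,k-1$ and has a certificate of sign $+$ before $k$. For $k=1$ we take $y=0$ and the word $\lS^L\lE^K$. If $y$ satisfies row $k$, the stage is complete. If $(Ay)_k>b_k$, then $y$ is terminal.

Assume that $(Ay)_k<a_k$. If $q\ge1$, replace $i_1$ by $k$. If $q=0$, split the only block and put $q=1$ and $i_1=k$. We now have the following situation, which will be maintained until the stage ends.

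\begin{quote}
$(*)$\ \ The profile $y$ satisfies the rows $1,\dots,k-1$, and $(Ay)_k<a_k$. It fits an alternating word of sign $+$ with $q\ge1$ cells. There are rows $k=i_1>i_2>\dots>i_q$ such that $i_j$ is tight with sign $(-1)^{j-1}$ for $j\ge2$.
\end{quote}

\emph{One step.} Let $d$ be the vector that is supported on the columns of the $q$ cells and satisfies $(Ad)_k=1$ and $(Ad)_{i_j}=0$ for $j\ge2$. By Cramer's rule and total positivity, the entry of $d$ at $\lX_j$ has sign $(-1)^{j-1}$. Moreover, $(Ad)_i$ is the determinant on the rows $i_q,\dots,i_2,i$ divided by the determinant on the rows $i_q,\dots,i_2,k$, both taken on the columns of the cells. With the convention $i_{q+1}=0$ it follows that
\begin{equation}
(Ad)_i\ \text{ has sign }(-1)^{j-1}\qquad\text{for }i_{j+1}<i<i_j. \label{rowsign}
\end{equation}
Replace $y$ by $y+\theta d$, where $\theta\ge0$ is the largest number for which this vector fits the word, satisfies the rows $1,\dots,k-1$, and has $(A(y+\theta d))_k\le a_k$. At least one of these conditions prevents a further increase of $\theta$. We use Case 1 if it applies, and otherwise any case that applies. The value $\theta=0$ needs no special treatment.

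\begin{description}
\item[Case 1: $(Ay)_k=a_k$.] The word and the rows $i_1,\dots,i_q$ form a certificate of sign $+$ before $k+1$. The stage is complete.

\item[Case 2: a row $i$ with $i_{j+1}<i<i_j$ and $j<q$ stops the motion.] By \eqref{rowsign} this row is tight with sign $(-1)^j$. Replace $i_{j+1}$ by $i$. Then $(*)$ holds.

\item[Case 3: a row $i<i_q$ stops the motion.] This row is tight with sign $(-1)^q$, and we put $i_{q+1}=i$. If there is a mixed block, split the leftmost one and increase $q$ by one. The blocks to its right keep their numbers, and no other block is mixed. So the word is alternating of sign $+$, and $(*)$ holds. If there is no mixed block, the word is also alternating of sign $-$. Together with the $q$ rows $i_2,\dots,i_{q+1}$ it is a certificate of sign $-$ before $k$, and $y$ is terminal.

\item[Case 4: the cell $\lX_j$ stops the motion.] Put $(\lU,\lV)=(\lE,\lS)$ for odd $j$ and $(\lU,\lV)=(\lS,\lE)$ for even $j$. Then
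\[
W_j\,\lX_j\,W_{j-1}=\lU^e\lV^f\,\lX\,\lV^s\lU^t .
\]
For odd $j$ the profile has reached the top of the cell, and for even $j$ the bottom. In both cases we may replace $\lX$ by $\lU\lV$, which gives $\lU^e\lV^f\lU\lV^{s+1}\lU^t$.

(a) If $f\ge1$, change this part of the word to $\lU^e\lV^{f-1}\,\lX\,\lV^{s+1}\lU^t$. Then $(*)$ holds.

(b) If $f=0$ and $t\ge1$, change it to $\lU^{e+1}\lV^s\,\lX\,\lU^{t-1}$. Then $(*)$ holds.

(c) If $f=t=0$, it is a single block $W'=\lU^{e+1}\lV^{s+1}$, which has the form required of $W_j$. If one of $W_{j-2},\dots,W_0$ is mixed, split the leftmost such block $W_h$. Then $W'$ gets the number $j$, the blocks to the left of $W'$ and to the right of $W_h$ keep their numbers, and the remaining blocks are not mixed. So $(*)$ holds. If there is no such block, the word has $q-1$ cells and $W'$ has the number $j-1$. The numbers of the blocks to its left have dropped by one, and the blocks to its right are not mixed. So the word is alternating of sign $-$. Together with the rows $i_2,\dots,i_q$ it is a certificate of sign $-$ before $k$, and $y$ is terminal.
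\end{description}

\emph{The number of steps.} If $\lX_j$ lies in column $u$ and band $v$, define its \emph{key} to be $(u,-v)$ for odd $j$ and $(v,-u)$ for even $j$. Keys are ordered lexicographically. In Case 4(a) the first component of the key of $\lX_j$ is unchanged and the second increases by one. In Case 4(b) the first component increases by one.

When $W_h$ is split in Case 3, the new cell gets the number $h+1$, and the old cells $\lX_{h+1},\dots,\lX_q$ have their numbers raised by one. In Case 4(c) the same happens to the old cells $\lX_{h+1},\dots,\lX_{j-1}$, while the old $\lX_j$ has been removed. In both cases, each number that was in use is attached either to the same cell as before or to a cell further along the path. Such a cell has strictly larger $u$ and strictly larger $v$, so the key attached to that number increases.

Thus during a stage $q$ never decreases, and for every $j$ neither $i_j$ nor the key of $\lX_j$ decreases. Each step that does not end the stage increases some key or some $i_j$, where an undefined $i_j$ counts as $0$. Since $q\le r$, a stage has at most $r(r+KL)+1$ steps.

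\emph{The size of the numbers.} After a step, every entry of $y$ is a level or is determined by a non-singular square system taken from $A$, whose right-hand side is formed from levels, entries of $A$ and end points of intervals. In Cases 1--3 the system consists of $q$ tight rows and the columns of the $q$ cells used in the step. In Case 4 it consists of the rows $i_2,\dots,i_q$ and the columns of the other $q-1$ cells. So the entries of $y$ and $d$ have polynomial length throughout.
\end{proof}

\section{JOINT RANGE ON A LARGE GRID}\label{large}

In Theorem \ref{discrete} the rectangle has $G$ columns and $n$ bands, and both numbers are exponentially large. However, the terminal profile is determined by the few grid lines that bound the cells of its certificate. We find these lines by Clarkson's reweighting \cite{Clarkson}, in a deterministic form similar to that of \cite{BG}. That this technique does not depend on convexity is known from \cite{GMRS}.

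\begin{proof}[Proof of Theorem \ref{discrete}]
Put $r=m+1$ and $a_r=b_r=1+n\sum_gA_{rg}$, so that every profile has $(Ay)_r<a_r$.

The \emph{full grid} consists of the vertical lines $0,1,\dots,G$ and the horizontal lines $0,1,\dots,n$. A \emph{subgrid} $\Gamma$ is a set of these lines that contains the four outer ones. Its horizontal lines are its levels. Its matrix is obtained by adding up the columns of $A$ between consecutive vertical lines of $\Gamma$. This matrix is totally positive, and its entries are differences of values of the oracle. We regard a profile for $\Gamma$ as a vector in $\mathbb R^G$ that is constant on each group of merged columns. This does not change $Ay$. By Theorem \ref{pivot} and Lemma \ref{unique}, each subgrid $\Gamma$ has exactly one terminal profile $y^\Gamma$. Its certificate has at most $m$ cells, so $y^\Gamma$ has at most $2m+1$ constant pieces.

The following observation connects different subgrids.

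\begin{quote}
If every cell of the certificate of $y^\Gamma$, regarded as a rectangle, is also a cell of the subgrid $\Gamma'$, then $y^{\Gamma'}=y^\Gamma$.
\end{quote}

Indeed, every block of an alternating word has at most one bend. So the path consists of the diagonals of its cells and of segments of lines that bound these cells or the whole rectangle. The same path is therefore alternating of the same sign in $\Gamma'$, and $y^\Gamma$ fits it. The other conditions for being terminal involve only $Ay^\Gamma$.

Let $y^*$ be the terminal profile of the full grid. Fix a certificate that shows it to be terminal, and let $Z$ be the set of the at most $4r$ inner lines that bound its cells. Give every inner line the weight $1$, and perform $T=15r\lceil\log_2(G+n)\rceil$ rounds of the following form, where $w$ denotes the current total weight.

\begin{enumerate}
\item Go through the vertical inner lines in order, and then through the horizontal ones. Select a line whenever its weight, together with that of the parallel lines passed since the last selection, exceeds $w/(16r^2)$. Fewer than $16r^2$ lines are selected. With the outer lines they form a subgrid $\Gamma$.
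\item Compute $y^\Gamma$ and its certificate by Theorem \ref{pivot}.
\item Double the weight of every line that meets the interior of a cell of this certificate.
\end{enumerate}

The lines strictly between two consecutive parallel lines of $\Gamma$ have total weight at most $w/(16r^2)$. Hence a round increases $w$ by at most $2r\cdot w/(16r^2)=w/(8r)$.

Suppose that in some round no line of $Z$ is doubled. Then the cells of the certificate of $y^\Gamma$ are cells of $\Gamma\cup Z$. So are those of $y^*$, since they are unit squares bounded by lines of $\Gamma\cup Z$. The observation gives
\[
y^\Gamma=y^{\Gamma\cup Z}=y^*.
\]
There must be such a round. Otherwise some line of $Z$ would be doubled at least $T/(4r)$ times, and we would have
\[
2^{T/(4r)}\le(G+n)\,e^{T/(8r)} .
\]
This is false, because $\frac14-\frac18\log_2e>\frac1{15}$. Thus $y^*$ is among the $T$ vectors that have been computed.

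Keep those of the $T$ vectors that are profiles of the full grid and satisfy the rows $1,\dots,m$. Both properties can be checked piece by piece. If any profile of the full grid satisfies these rows, then by Lemma \ref{unique} the profile $y^*$ is terminal at row $r$, and its certificate has sign $-$. In that case $y^*$ is kept, and by Lemma \ref{certificate} it is the largest solution in the order $\succeq$. So we return the largest vector that is kept, and we state that there is no solution if none is kept.

The weights are integers not exceeding $2^T$, and they are constant on $O(rT)$ intervals of lines. They can therefore be stored and updated interval by interval, and each selected line can be found by bisection. Theorem \ref{pivot} is applied $T$ times with $K,L\le16r^2$. Hence the running time is polynomial.
\end{proof}

This also completes the proofs of Theorems \ref{powersums} and \ref{main}.

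\section{TIGHT BOUNDS AND UNRESTRICTED ALPHABETS}\label{bounds}

With $\beta=1$, the next result gives the bounds on Shannon entropy that motivated \cite{Zyczkowski} and \cite{Harremoes}, for any number of measured entropies.

\begin{corollary}
Under the assumption of Theorem \ref{main}, let $\beta\in[1/M,M]\cup\{\infty\}$ be a further order. In polynomial time one can either state correctly that \eqref{box} has no solution, or find distributions $P^-$ and $P^+$ on $n$ points that satisfy \eqref{box} up to $\varepsilon$ and for which
\[
H_\beta(P^-)-\varepsilon\le H_\beta(Q)\le H_\beta(P^+)+\varepsilon
\]
holds for every distribution $Q$ on $n$ points that satisfies \eqref{box}.
\end{corollary}

\begin{proof}
Put $\Lambda=\lceil\log_2n\rceil$. For a multiple $s$ of $\varepsilon/2$, add the constraint $s\le H_\beta\le\Lambda$ and run the algorithm of Theorem \ref{main} with tolerance $\varepsilon/2$. If the answer for $s=0$ is negative, then \eqref{box} has no solution. For $s>\Lambda$ we count the answer as negative. Otherwise bisection finds an $s$ for which a distribution $P^+$ is returned, while the answer for $s+\varepsilon/2$ is negative. Then $H_\beta(Q)<s+\varepsilon/2\le H_\beta(P^+)+\varepsilon$. The lower bound is found in the same way.
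\end{proof}

For separated orders different from $1$, the size of the alphabet need not be given.

\begin{corollary}
Assume that all orders belong to $[1/M,M]\cup\{\infty\}$, that the finite orders have distance at least $1/M$ from each other and from $1$, and that all $b_i\le M$. In polynomial time one can either state correctly that no distribution on any finite set satisfies \eqref{box}, or find one that satisfies \eqref{box} up to $\varepsilon$.
\end{corollary}

\begin{proof}
Put $\delta=\varepsilon/(8M(M+1))$, $\theta=(\delta\,3^{-M^2-M})^M$ and $n=\lceil3^M/\theta\rceil+1$. Then $\log n$ is polynomially bounded. Let $\beta$ be the smallest of the numbers $1,\alpha_1,\dots,\alpha_m$, and let $Q$ satisfy \eqref{box}. Then $\sum q_j^\beta\le e^M$ and $\max q_j\ge e^{-M}>\theta$, and the power sums of $Q$ with exponents $1$ and $\alpha_i<\infty$ are at least $e^{-M^2}$.

Replace the entries smaller than $\theta$ by entries equal to $\theta$ and at most one smaller entry, in such a way that $\sum q_j^\beta$ is preserved. The new vector has at most $n$ entries and the same maximum. To each of the other power sums, the entries concerned contribute at most $e^M\theta^{1/M}$ both before and after the change. So these sums change by a factor between $1-\delta$ and $1+\delta$. After normalization, each entropy has changed by at most $2\delta M(M+1)<\varepsilon/2$. It is therefore enough to widen the intervals by $\varepsilon/2$ and apply Theorem \ref{main} with this $n$ and tolerance $\varepsilon/2$.
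\end{proof}

\section{JOINT RANGE OF CONDITIONAL R\'{E}NYI ENTROPIES}\label{conditional}

Let $X$ take values in a set with $n$ elements, and let $Y$ take finitely many values. Hayashi's conditional R\'{e}nyi entropy \cite{Hayashi} is
\[
H_\alpha(X|Y)=\frac1{1-\alpha}\log\sum_yP(y)\sum_xP(x|y)^\alpha .
\]
In terms of power sums, the joint range of these quantities is the convex hull of the range studied above.

\begin{theorem}\label{hard}
Given $n$, a tolerance $\varepsilon$ and intervals for $H_\alpha(X|Y)$, $\alpha=2,3,\dots,4n$, it is NP-hard to distinguish the case where some pair $(X,Y)$ satisfies the constraints from the case where no pair satisfies them up to $\varepsilon$.
\end{theorem}

\begin{proof}
It is NP-hard to decide whether positive integers $c_1,\dots,c_n$, $n\ge2$, admit signs $\sigma_j$ with $\sum\sigma_jc_j=0$ \cite{Karp}. Put $B=1+n\sum c_j$ and $D=\sum_{j=1}^nB^j$, and let $V\subset(0,1)$ consist of the $2n$ numbers $(B^j\pm c_j)/D$. Define
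\[
s_\alpha=\frac12\sum_{v\in V}v^\alpha,\qquad\varepsilon=\frac{(2nD)^{-4n}}{12n}.
\]
Then $s_0=n$ and $s_1=1$. For $2\le\alpha\le4n$ prescribe a rational interval of length at most $\varepsilon$ that contains $h_\alpha=(\log s_\alpha)/(1-\alpha)$. These data can be computed in polynomial time.

If the signs exist, let $Y$ be uniform on $\{-1,1\}$ and put $P(j|y)=(B^j+y\sigma_jc_j)/D$. Then $H_\alpha(X|Y)=h_\alpha$ for all $\alpha$.

Assume that the signs do not exist. We claim that no $n$ elements of $V$, with repetitions allowed, have sum $1$. Otherwise $\sum k_jB^j+R=D$, where $k_j\le n<B$ is the number of chosen elements with index $j$, and $R$ is a sum of $n$ terms $\pm c_j$. Since $B$ divides $R$ and $|R|<B$, we get $R=0$. Uniqueness of the expansion in base $B$ gives $k_j=1$ for all $j$. Thus $R=0$ provides the signs, and this contradiction proves the claim.

The elements of $V$ are multiples of $1/D$. So every distribution $P$ on $n$ points has a point probability at distance at least $1/(nD)$ from $V$. Hence the polynomial
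\[
F(t)=\prod_{v\in V}(t-v)^2=\sum_{\alpha=0}^{4n}F_\alpha t^\alpha
\]
satisfies $\sum_jF(p_j)\ge(nD)^{-4n}$. For a pair $(X,Y)$ put $s'_0=n$ and $s'_\alpha=\sum_yP(y)\sum_xP(x|y)^\alpha$ for $\alpha\ge1$. Averaging over $Y$ and using $\sum F_\alpha s_\alpha=0$, we obtain
\[
\sum_{\alpha=2}^{4n}F_\alpha(s'_\alpha-s_\alpha)\ge(nD)^{-4n}.
\]
As $\sum|F_\alpha|\le2^{4n}$, some $\alpha\ge2$ has $|s'_\alpha-s_\alpha|\ge(2nD)^{-4n}$. Both $s_\alpha$ and $s'_\alpha$ lie in $(0,1]$, so $|H_\alpha(X|Y)-h_\alpha|\ge3\varepsilon$. The constraint of order $\alpha$ is therefore violated by more than $\varepsilon$.
\end{proof}

\section{DISCUSSION}

The joint range of R\'{e}nyi entropies can be used in computations without listing the pieces of its boundary. Sections \ref{paths}--\ref{large} use no property of the power functions except total positivity, and Theorem \ref{powersums} is not confined to probability vectors. With the exponents $1,\dots,m$ it decides, up to $\varepsilon$, whether given moments on $[0,1]$ admit a quadrature formula with $n$ equal weights. It also solves the moment problem for the partial transpose of \cite[Eq.~(9)]{YIG} up to $\varepsilon$, with error bars, in time polynomial in the number of moments, the number of qubits and the number of digits. In contrast, the validity of polynomial inequalities between power sums in arbitrarily many variables is undecidable \cite{DebusSchabert}.

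Some questions remain. We do not decide membership exactly for points arbitrarily close to the boundary, and the running time is polynomial in $M$ and not in $\log M$. The proof gives $O(m^7\log(nG))$ pivoting steps, and no attempt has been made to lower this exponent. Theorem \ref{hard} uses a growing number of orders and an exponentially small tolerance, so it does not exclude efficient coarse approximations of the conditional range.

\end{document}
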